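\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\textit{Remark}}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{Optimal secrecy in the General Lotto game with a regulator: one public bit matches a budget transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we solve the General Lotto game with a regulator (R-Lotto) when the regulator chooses both a randomized intervention, under an expected budget, and what to announce about it. The two followers have common battlefield values and coupled budgets, and they hear the same announcement. For all values and budgets, the regulator attains exactly the payoff of handing its budget to the follower it favors, which no private communication can improve. It announces at most one bit, and it splits the binary digits of a uniform allocation with that follower. We characterize all optimal policies. Full disclosure is never optimal. If there is one battlefield, or if the regulator and the favored follower together have at least the opponent's budget, then for almost all budgets every optimal policy uses a Cantor-type distribution. The same payoff is attained with hard (Colonel Blotto) follower budgets when no battlefield has more than one tenth of the total value and a standard budget-ratio condition holds. Under conditions of this kind, we also determine which divisions of a budget between two independent teammates lose nothing in the team Blotto game.
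\end{abstract}

\section{Introduction}

The Colonel Blotto game \cite{roberson} and the General Lotto game \cite{hart,kr} are basic models of competitive resource allocation. Two players spread their resources over battlefields, and each battlefield goes to the larger allocation. The budgets hold surely in the first game and in expectation in the second. In games with favoritism \cite{vu}, one side also enjoys a head start on some battlefields.

Recently, Jiao, Niu, and Hong \cite{jiao} put the head starts under the control of a third player. In their R-Lotto game, a regulator randomizes its intervention subject to an expected budget, and two followers compete after observing the outcome. They obtain the Nash--Stackelberg equilibrium (NSE) when the followers have a separate budget on each battlefield, and they set coupled budgets aside as analytically intractable. For coupled budgets, the best deterministic and observed head start was found in \cite{reinforce}. That work also shows that observed resources are expensive: a player who holds only pre-allocated resources needs at least twice the budget of one who holds only real-time resources.

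These results do not say how much a regulator can achieve with its budget, because they fix what the followers know. A regulator who must give both followers the same information faces a dilemma. If it reveals the intervention, then the opponent adapts to it. If it conceals the intervention, then the favored follower cannot coordinate with it, and their combined allocation is a sum of independent random variables. Such independence can be costly. In the two-battlefield team Blotto game \cite{team}, some divisions of a budget between two teammates recover the value of a single commander, and others do not.

In this paper, we let the regulator choose what to disclose, and we prove that the dilemma can be resolved with no loss. The main contributions are the following, all for common battlefield values.
\begin{itemize}
\item We obtain an explicit NSE for all values and all coupled budgets (Theorem~\ref{thm_value}). With at most one public bit, the regulator does exactly as well as by transferring its budget. The decoupled model of \cite{jiao} with optimal disclosure is solved as a consequence.
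\item We characterize all optimal policies (Theorem~\ref{thm_all}). None discloses the intervention fully. The announcement can be dropped exactly when the favored side, regulator included, has at least the opponent's budget or a subset-sum condition holds. In the former case, and on a single battlefield, singular continuous interventions are unavoidable for almost all budgets.
\item We attain the same payoff with hard follower budgets, provided that no battlefield's share of the value exceeds $1/10$ or half of the relevant budget ratio (Theorem~\ref{thm_hard}). Under conditions of this kind, two independent teammates who jointly have at least the opponent's budget match a single commander for \emph{every} division of their budget. We also find all lossless divisions for a weaker team (Corollary~\ref{cor_team}).
\end{itemize}

Several ingredients come from earlier work. The factorizations of the uniform distribution were classified by Lewis \cite{lewis}; see also \cite{gl}. The idea that teammates can produce an equilibrium bid as a sum of independent contributions appears in group all-pay auctions \cite{topolyan}, where members have no individual budgets, and in \cite{team}, which uses a finite two-digit splitting. Public randomization along a concave envelope is familiar from Bayesian persuasion \cite{kg} and is used in \cite{jiao}. Joint mixability \cite{ww} was applied to two-player Blotto games in \cite{prl}.

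Section II formulates the game. Section III states the equilibrium results, and Section IV illustrates them. Section V concludes, and the proofs are in the appendices.

\section{Game formulation}

There are $M\ge1$ battlefields with values $v_m>0$ and $\sum_m v_m=1$. Write $v(I)=\sum_{m\in I}v_m$ and $\bar v=\max_m v_m$. The followers, Players A and B, have budgets $a,b>0$. The regulator, Player C, has budget $\rho>0$. We write $\|\cdot\|$ for the $\ell_1$ norm and $z_+=\max\{z,0\}$. The \emph{R-Lotto game with disclosure} has two stages.

\textit{1) Stage 1 (regulation and announcement):} Player C commits to a \emph{policy}. This is the joint distribution of an intervention $\bC\in\mathbb R^M$ and an announcement $S$ in a standard Borel space, subject to $\E\|\bC\|\le\rho$. Both followers know the policy and observe $S$ only. Let
\[
r(S)=\E\big[\|\bC\|\,\big|\,S\big].
\]
A policy is \emph{transparent} if $S$ determines $\bC$, as in \cite{jiao}. It is \emph{silent} if $S$ is constant.

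\textit{2) Stage 2 (Lotto subgame with uncertain favoritism):} Players A and B choose distributions of $\bX,\bY\in\mathbb R_+^M$, depending measurably on $S$, such that
\begin{equation}\label{budgets}
\E\big[\|\bX\|\,\big|\,S\big]\le a,\qquad \E\big[\|\bY\|\,\big|\,S\big]\le b .
\end{equation}
Thus the followers can move resources between battlefields but, as in \cite{jiao}, not between announcements. Given $S$, the vectors $\bX,\bY,\bC$ are independent. With $\bZ=\bY+\bC$, the subgame payoffs are
\[
\Pi_A=\sum_{m}v_m\big[\Pb(X_m>Z_m|S)+\gamma\,\Pb(X_m=Z_m|S)\big]
\]
and $\Pi_B=1-\Pi_A$. The tie-breaking parameter $\gamma\in[0,1]$ is arbitrary; \cite{jiao} uses $\gamma=1$. The regulator receives
\[
\Pi_C=\E[w_A\Pi_A+w_B\Pi_B]=w_A+(w_B-w_A)\E\Pi_B,
\]
where $w_A,w_B\ge0$ and $w_A+w_B=1$.

\begin{definition}\label{def_nse}
An \emph{outcome} is a policy together with follower strategies that form a Nash equilibrium (NE) of the subgame for almost every $S$. An \emph{NSE} is an outcome that maximizes $\Pi_C$ over all outcomes. A policy is \emph{optimal} if it is part of an NSE.
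\end{definition}

Each subgame is constant-sum, so the choice among its NEs does not affect the payoffs. If $w_A=w_B$, then $\Pi_C$ is constant. If $w_A>w_B$, we exchange the followers and replace $(\bC,\gamma)$ by $(-\bC,1-\gamma)$. Hence we assume throughout that $w_B>w_A$, with no ordering of $a$ and $b$.

\section{Equilibrium Solutions}

In this section, we first construct an NSE, then describe all optimal policies, and finally turn to hard budgets.

\subsection{The NSE of the R-Lotto game with disclosure}

Without a regulator, the equilibrium payoff of Player B is $\phi(b/a)$ \cite{hart,kr}, where
\[
\phi(t)=\begin{cases} t/2,&0\le t\le1,\\ 1-1/(2t),&t\ge1.\end{cases}
\]
A transfer of the regulator's budget would therefore give Player B the payoff $\phi((b+\rho)/a)$. Define
\begin{equation}\label{constants}
\begin{gathered}
r^*=\max\{\rho,\,a-b\},\qquad L=2(b+r^*),\\
\ell_m=v_mL,\qquad \alpha=\tfrac{2a}{L},\qquad \theta=\tfrac{r^*}{b+r^*}.
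\end{gathered}
\end{equation}
Then $0<\alpha\le1$ and $0<\theta<1$, and $\alpha=1$ whenever $\rho<r^*$. With $\delta_0$ the point mass at zero and $U(0,\ell)$ the uniform distribution, let
\[
Q(u,\ell)=(1-u)\delta_0+u\,U(0,\ell).
\]
Let $\bX^*$ be a strategy of Player A with marginals $X_m^*\sim Q(\alpha,\ell_m)$, so that $\E\|\bX^*\|=a$. Finally, put
\[
T(r)=1-\alpha+\tfrac{\alpha(b+r)}{L}.
\]
Substituting \eqref{constants} in the two cases $b+\rho\ge a$ and $b+\rho<a$ gives $T(\rho)=\phi((b+\rho)/a)$. The next lemma is proved in Appendix~\ref{app_value}.

\begin{lemma}\label{lem_bound}
(i) Let $(\bY,\bC)$ be independent of $\bX^*$, with $\bY\ge0$, $\E\|\bY\|\le b$, and $\E\|\bC\|\le r$. However $\bY$ and $\bC$ are correlated, Player B receives at most $T(r)$ against $\bX^*$. Equality requires that both budgets be exhausted and that $C_m\ge0$ and $Z_m\le\ell_m$ almost surely for all $m$.

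(ii) Consider a subgame with $\E\|\bC\|=r\le r^*$, and let $u=2(b+r)/L$. Suppose that $\max\{\alpha,u\}=1$ and that a feasible $\bY$ gives $Z_m\sim Q(u,\ell_m)$ for all $m$. Then $(\bX^*,\bY)$ is an NE, and $\Pi_B=T(r)$.
\end{lemma}

To use part (ii), two independent players must produce a uniform sum while each spends a prescribed amount. Let $N_1,N_2,\ldots\ge2$ be integers, and let the digits $\xi_j$ be independent and uniform on $\{0,\ldots,N_j-1\}$. For $D\subseteq\{1,2,\ldots\}$, define
\begin{equation}\label{digits}
V_D=\sum_{j\in D}\frac{\xi_j}{N_1\cdots N_j}.
\end{equation}
We call the distribution of $V_D$ a \emph{digit law}. The variables $V_D$ and $V_{D^c}$ are independent, and their sum is $U(0,1)$. In the \emph{binary} case $N_j\equiv2$, every $t\in[0,1]$ equals $\sum_{j\in D}2^{-j}$ for some $D$. For that set, $V_D$ lies in $[0,t]$ and is symmetric about $t/2$.

\begin{theorem}\label{thm_value}
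Consider the R-Lotto game with disclosure. Take binary digits and a set $D$ with $\sum_{j\in D}2^{-j}=\theta$. The following is an NSE.
\begin{itemize}
\item Player C announces $S=1$ with probability $\rho/r^*$, and $S=0$ otherwise.
\item If $S=1$, then $C_m=\ell_mV_D$ and $Y_m=\ell_mV_{D^c}$ for all $m$, each player drawing its own digits privately.
\item If $S=0$, then $\bC=0$ and $Y_m\sim Q(1-\theta,\ell_m)$.
\item Player A uses $\bX^*$ after both announcements.
\end{itemize}
The NSE payoff is
\begin{equation}\label{value}
\Pi_C=w_A+(w_B-w_A)\,\phi\!\left(\tfrac{b+\rho}{a}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_value}.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem_bound}(i) allows any correlation between $\bY$ and $\bC$. Hence neither private messages nor transfers can improve on \eqref{value}. It also shows that, in this NSE, Player C cannot gain by covertly switching to another policy within its budget.
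\end{remark}

The model of \cite{jiao} replaces \eqref{budgets} by separate budgets $a_m,b_m>0$ on each battlefield. Theorem~\ref{thm_value} solves this case as well.

\begin{corollary}\label{cor_decoupled}
With decoupled follower budgets, the NSE payoff of Player B is $\sum_m v_m\phi((b_m+\rho_m)/a_m)$, where
\[
\begin{cases}
\rho_m=0,&\eta>\frac{v_m}{2a_m},\\
\rho_m\in[0,(a_m-b_m)_+],&\eta=\frac{v_m}{2a_m},\\
\rho_m=\big(\sqrt{v_ma_m/(2\eta)}-b_m\big)_+,&\eta<\frac{v_m}{2a_m},
\end{cases}
\]
and $\eta>0$ and the $\rho_m$ are chosen so that $\sum_m\rho_m=\rho$. One public bit suffices.
\end{corollary}

\subsection{The structure of all optimal policies}

The digit splitting and the announcement are forced by the following lemma. Part (i) is the theorem of Lewis \cite{lewis}, in the form of \cite[Theorem 2.2]{gl}. Part (ii) is proved in Appendix~\ref{app_all}.

\begin{lemma}\label{lem_factor}
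Let $Y$ and $C$ be independent nonnegative random variables.

(i) If $Y+C\sim U(0,1)$, then $C$ and $Y$ have the laws of $V_D$ and $V_{D^c}$ in \eqref{digits} for some $(N_j)$ and $D$.

(ii) If $Y+C\sim Q(u,1)$ with $0<u<1$, then $Y=0$ almost surely or $C=0$ almost surely.
\end{lemma}

\begin{theorem}\label{thm_all}
In the R-Lotto game with disclosure, a policy is optimal if and only if $\E\, r(S)=\rho$ and, conditionally on almost every $S$, one of the following holds.
\begin{itemize}
\item[(a)] $r(S)=r^*$, and every $C_m/\ell_m$ has a digit law.
\item[(b)] $r(S)<r^*$, and there is a set $I$ of battlefields with
\[
v(I)=\tfrac{r(S)}{b+r(S)}
\]
such that $C_m\sim Q\big(\tfrac{b+r(S)}{b+r^*},\ell_m\big)$ for $m\in I$ and $C_m=0$ for $m\notin I$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_all}.
\end{IEEEproof}

A distribution is \emph{singular continuous} if it has no atoms and is carried by a set of Lebesgue measure zero, like the Cantor distribution.

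\begin{corollary}\label{cor_structure}
(i) No transparent policy is optimal.

(ii) An optimal silent policy exists if and only if $b+\rho\ge a$ or $v(I)=\rho/(b+\rho)$ for some set $I$. For rational data, deciding this is NP-complete.

(iii) Suppose that $M=1$ or $b+\rho\ge a$. Then every optimal policy has $r(S)=r^*$ with probability $\rho/r^*$ and $r(S)=0$ otherwise. Suppose also that $\theta$ is not a rational linear combination of $v_1,\ldots,v_M$. Then, given almost every $S$ with $r(S)=r^*$, some $C_m$ is singular continuous.
\end{corollary}

The last condition excludes only countably many values of $\theta$, and hence a null set of budgets. On a single battlefield with $b+\rho<a$, the regulator must reveal whether it intervenes and must leave the size of the intervention uncertain.

\begin{remark}
A few coin flips give a good approximation. Let $\theta_-\le\theta<\theta_+<1$ be consecutive multiples of $2^{-n}$, and let $s_\pm=b/(1-\theta_\pm)$. If $s_\pm>a$, then Theorem~\ref{thm_value} with budget $s_\pm-b$ needs only $n$ secret digits from Player C. Let Player C draw publicly, with mean $\rho$, between the budget $s_+-b$ and a lower one, namely $s_--b$ if $s_->a$ and $0$ otherwise. Since $\phi$ is linear on $[0,1]$ and $\phi'$ is Lipschitz, the loss is $O(4^{-n})$ for fixed $a,b,\rho$.
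\end{remark}

\subsection{The NSE under hard budgets}

In the \emph{hard-budget game}, \eqref{budgets} is replaced by $\|\bX\|\le a$ and $\|\bY\|\le b$ almost surely. The difficulty is that digit laws have gaps, and they need not admit a coupling with constant sum. We overcome this by splitting the digits differently on different battlefields. The next lemma is proved in Appendix~\ref{app_split}.

\begin{lemma}\label{lem_split}
Suppose that $\bar v\le1/10$. For every $\theta\in(0,1)$ and $L>0$, there are independent random vectors $\bY,\bC\ge0$ such that $Y_m+C_m\sim U(0,v_mL)$ for all $m$, and
\[
\|\bC\|=\tfrac{\theta L}{2},\qquad \|\bY\|=\tfrac{(1-\theta)L}{2}\qquad\text{almost surely.}
\]
\end{lemma}

\begin{assumption}\label{ass_hard}
$\bar v\le 1/10$. Moreover, $\bar v\le\frac{a}{2(b+\rho)}$ if $b+\rho\ge a$, and $\bar v\le\frac{b}{2a}$ if $b+\rho<a$.
\end{assumption}

The second sentence is the usual condition under which the two-player Lotto strategies can be played with hard budgets \cite[Corollary 6]{prl}.

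\begin{theorem}\label{thm_hard}
Consider the hard-budget game under Assumption~\ref{ass_hard}.
\begin{itemize}
\item There is an NSE with payoff \eqref{value} in which $S\in\{0,1\}$ and $\|\bC\|=r^*S$ almost surely. If $b+\rho\ge a$, this policy is silent and spends exactly $\rho$.
\item If also $\bar v\le\frac{a}{10(b+\rho)}$, then every optimal policy satisfies the conditions of Theorem~\ref{thm_all}.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_hard}.
\end{IEEEproof}

In this NSE, the regulator publishes its total outlay and conceals only the division among the battlefields.

Now let Players B and C both have hard budgets, $b$ and $\rho$, and choose nonnegative allocations independently, with no announcement. This is the team Blotto game of \cite{team} on $M$ battlefields. Its \emph{distributed value} is the supremum of the payoffs that the team can guarantee against a hard-budget Player A. Its \emph{centralized value} is that of a single player with the combined budget.

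\begin{corollary}\label{cor_team}
Let $s=b+\rho$ and $\bar v\le\min\{\frac1{10},\frac{a}{2s},\frac{s}{2a}\}$. The centralized value is $\phi(s/a)$.
\begin{itemize}
\item If $s\ge a$, the distributed value equals it for every division $(b,\rho)$ of $s$.
\item If $s<a$, the two values are equal if and only if some set $I$ has $v(I)=\rho/s$, with $v_m\le\frac{\rho}{2a}$ for $m\in I$ and $v_m\le\frac{b}{2a}$ for $m\notin I$.
\end{itemize}
\end{corollary}

\section{Decision-making guidance for regulator}

We now evaluate the formulas at the follower budgets and battlefield values used in \cite{jiao}.

\subsection{Single-battlefield scenario}

Let $a=1.5$ and $b=1$. If $\rho=1$, then $L=4$ and $\theta=1/2$. The regulator announces nothing and picks $C\in\{0,2\}$ by a secret fair coin, while Player B uses $U(0,2)$. If $\rho=0.25$, then $L=3$ and $\theta=1/3$. The regulator announces an intervention half of the time, and it then supplies the even-numbered binary digits.

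\begin{table}[t]
\centering
\caption{Payoff of Player B for $M=1$, $a=1.5$, $b=1$}
\label{tab}
\begin{tabular}{lcccc}
\hline
Regulator budget $\rho$ & 0.25 & 1 & 3 & 8\\
\hline
Best transparent policy \cite{jiao} & 0.409 & 0.598 & 0.774 & 0.886\\
Theorem~\ref{thm_value} & 0.417 & 0.625 & 0.813 & 0.917\\
Transparent budget to match & 0.27 & 1.17 & 4 & 12\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares these policies with full disclosure. For a large budget $c$, the best transparent policy gives Player B the payoff $1-a/(b+c+\sqrt{b^2+2bc})$ \cite{jiao}. This equals $\phi((b+\rho)/a)$ when
\[
c=\frac{2\rho}{1+\sqrt{b/(b+\rho)}} .
\]
Hence, as $\rho\to\infty$, secrecy saves half of the regulator's budget.

\subsection{Multi-battlefield scenario}

Let $\mathbf v=(0.40,0.25,0.18,0.11,0.06)$ and $\rho=1$. With decoupled budgets $a_m=1.5$ and $b_m=1$, Corollary~\ref{cor_decoupled} gives $\eta=1/12$, $\rho_1\approx0.897$, and $\rho_2\approx0.103$. The remaining battlefields receive nothing, in line with the concentration principle of \cite{jiao}.

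With coupled budgets $a=7.5$ and $b=5$, the advice changes. No set of battlefields has value $1/6$, so an announcement is necessary. It is optimal to intervene with probability $0.4$, and then to spend $r^*=2.5$ on average, which makes the two sides equally strong. By Theorem~\ref{thm_all}(a), any expected split of this amount with at most $\ell_m/2$ on battlefield $m$ can be used, because Player B supplies the missing digits. Concentration is then no longer needed.

\section{Conclusion}

We determined the most that a regulator can achieve in the R-Lotto game with an expected intervention budget, and we described all policies that achieve it. One public bit and a secret splitting of digits are worth exactly a budget transfer. This remains true with hard follower budgets under Assumption~\ref{ass_hard}. We did not determine the best silent payoff when silence is suboptimal, and we do not claim that the constant $1/10$ is sharp. Nonlinear costs of the realized intervention, and followers with different valuations, also remain open.

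\appendices

\section{The proof of Theorem~\ref{thm_value}}\label{app_value}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_bound}]
If $W\sim Q(u,\ell_m)$ with $u>0$, then for every real $z$,
\begin{equation}\label{linear}
v_m\Pb(W\le z)\le v_m(1-u)+\tfrac{u}{L}z_+,
\end{equation}
with strict inequality when $z>\ell_m$.

(i) Player B can win battlefield $m$ only if $X_m^*\le Z_m$. By \eqref{linear},
\[
\begin{aligned}
\Pi_B&\le1-\alpha+\tfrac{\alpha}{L}\sum_m\E(Y_m+C_m)_+\\
&\le1-\alpha+\tfrac{\alpha}{L}\big(\E\|\bY\|+\E\|\bC\|\big)\le T(r).
\end{aligned}
\]
The first inequality is strict if $\Pb(Z_m>\ell_m)>0$ for some $m$. The second is strict if $\Pb(C_m<0)>0$ for some $m$. The third is strict if a budget is not exhausted.

(ii) By (i), no strategy of Player B earns more than $T(r)=1-\alpha+\alpha u/2$ against $\bX^*$. By \eqref{linear} with $W=Z_m$, no strategy of Player A earns more than $1-u+\alpha u/2$ against $\bY$. The two bounds add up to
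\[
1+(1-\alpha)(1-u)=1.
\]
Since $\Pi_A+\Pi_B=1$, both are attained at $(\bX^*,\bY)$.
\end{IEEEproof}

We now prove Theorem~\ref{thm_value}. In any outcome, Player A can deviate to $\bX^*$ after any announcement. Let $\Pi_B^*(S)$ be the payoff of Player B after this deviation. Lemma~\ref{lem_bound}(i) gives
\begin{equation}\label{chain}
\Pi_B\le\Pi_B^*(S)\le T(r(S))\quad\text{almost surely.}
\end{equation}
Since $T$ is affine and strictly increasing,
\begin{equation}\label{upper}
\E\Pi_B\le T(\E\,r(S))\le T(\rho)=\phi\!\left(\tfrac{b+\rho}{a}\right).
\end{equation}

Consider the stated strategies. If $S=1$, then $r(S)=\theta L/2=r^*$, and Player B spends $(1-\theta)L/2=b$ on average. Moreover, $Z_m\sim U(0,\ell_m)$, so Lemma~\ref{lem_bound}(ii) applies with $u=1$.

The announcement $S=0$ occurs only if $\rho<r^*$, and then $\alpha=1$. Player B again spends $b$ on average, and Lemma~\ref{lem_bound}(ii) applies with $r=0$ and $u=1-\theta$.

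Finally, $\E\,r(S)=\rho$. Thus the strategies form an outcome with $\E\Pi_B=\E\,T(r(S))=T(\rho)$, which is maximal by \eqref{upper}. This proves the theorem.

\begin{IEEEproof}[Proof of Corollary~\ref{cor_decoupled}]
Each subgame separates over the battlefields. Put $\rho_m=\E|C_m|$. By \eqref{upper} with $M=1$, Player B wins battlefield $m$ with probability at most $\phi((b_m+\rho_m)/a_m)$. Independent copies of the policy in Theorem~\ref{thm_value} attain all these bounds at once. A battlefield with $\rho_m=0$ is a classical Lotto game, with the same formula.

It remains to maximize the concave function $\sum_mv_m\phi((b_m+\rho_m)/a_m)$ over $\rho_m\ge0$ with $\sum_m\rho_m\le\rho$. Its $m$th partial derivative is
\[
\frac{v_ma_m}{2\max\{a_m,\,b_m+\rho_m\}^2}>0,
\]
so the Karush--Kuhn--Tucker conditions give the stated formula.

Battlefield $m$ needs an announcement only if $0<\rho_m<a_m-b_m$. On all such battlefields the objective is linear with the same slope $\eta$. We can therefore shift budget among them, without changing the payoff, until at most one is left.
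\end{IEEEproof}

\section{The proof of Theorem~\ref{thm_all}}\label{app_all}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_factor}(ii)]
Let $p=\Pb(Y=0)$ and $q=\Pb(C=0)$, so that $pq=1-u>0$. For an interval $J\subset(0,\infty)$,
\[
q\,\Pb(Y\in J)\le\Pb(Y+C\in J)\le u|J|,
\]
and likewise $p\,\Pb(C\in J)\le u|J|$.

Let $y$ and $c$ be the largest points of the two supports. Independence gives $y+c=1$. Suppose that both are positive, and let $0<\varepsilon<\min\{y,c\}$. The event $Y+C>1-\varepsilon$ forces $Y>y-\varepsilon$ and $C>c-\varepsilon$. Hence $u\varepsilon\le u^2\varepsilon^2/(pq)$, which is false for small $\varepsilon$.
\end{IEEEproof}

We also need a version of the standard uniqueness argument for Lotto marginals (cf.\ \cite{hart,kr}). For a given $\bZ$, define the nondecreasing functions
\[
g_m(x)=v_m\big[\Pb(Z_m<x)+\gamma\,\Pb(Z_m=x)\big].
\]

\begin{lemma}\label{lem_unique}
Suppose that $0\le Z_m\le\ell_m$ for all $m$, and that $\bX^*$ is a best response to $\bZ$ among strategies with $\E\|\bX\|\le a$. Then there is $u\in[0,1]$ such that $Z_m\sim Q(u,\ell_m)$ for all $m$.
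\end{lemma}
\begin{IEEEproof}
Let $h(t)$ be the supremum of Player A's payoff with expected budget $t$. It is concave and nondecreasing, so it has a supergradient $\mu\ge0$ at $a>0$. For every $\mathbf x\ge0$,
\[
\sum_m\big(g_m(x_m)-\mu x_m\big)\le h(a)-\mu a.
\]
At $\bX^*$ equality holds in expectation, and hence almost surely. So $X_m^*$ almost surely maximizes $g_m(x)-\mu x$ over $x\ge0$. Let $k_m$ be the maximum.

It follows that $g_m(x)=k_m+\mu x$ almost everywhere on $(0,\ell_m)$. By monotonicity this holds on the whole interval. Thus $Z_m$ has density $\mu/v_m$ there, with total mass $u:=\mu L$. Letting $x\downarrow\ell_m$ in $g_m(x)\le k_m+\mu x$ gives
\[
v_m\le k_m+\mu\ell_m=v_m\Pb(Z_m<\ell_m).
\]
So there is no atom at $\ell_m$, and the remaining mass is at $0$.
\end{IEEEproof}

\textit{Necessity.} Take an NSE. By Theorem~\ref{thm_value}, \eqref{upper} holds with equality. Hence $\E\,r(S)=\rho$, and \eqref{chain} holds with equality for almost every $S$. Fix such an $S$ and write $r=r(S)$.

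The first equality in \eqref{chain} says that $\bX^*$ is a best response. The second, by Lemma~\ref{lem_bound}(i), gives $\bC\ge0$, $Z_m\le\ell_m$, and $\E[\|\bZ\|\,|\,S]=b+r$. Lemma~\ref{lem_unique} now yields $Z_m\sim Q(u,\ell_m)$. Comparing means, we get $u=(b+r)/(b+r^*)$. In particular, $r\le r^*$.

If $r=r^*$, then $u=1$, and Lemma~\ref{lem_factor}(i) gives (a). If $r<r^*$, then $0<u<1$. By Lemma~\ref{lem_factor}(ii), exactly one of $Y_m$ and $C_m$ vanishes almost surely on each battlefield. Let $I$ be the set where $Y_m$ does. Then
\[
r=\sum_{m\in I}u\ell_m/2=(b+r)v(I),
\]
which gives (b).

\textit{Sufficiency.} Let Player A use $\bX^*$. In case (a), let $Y_m/\ell_m$ have the digit law complementary to that of $C_m/\ell_m$. In case (b), let $Y_m=0$ on $I$ and $Y_m\sim Q(u,\ell_m)$ off $I$, where $u=2(b+r(S))/L$.

In both cases $Z_m\sim Q(u,\ell_m)$, and Player B spends $uL/2-r(S)=b$ on average. The law of $Y_m$ depends measurably on $S$, since its Laplace transform is the quotient of those of $Z_m$ and $C_m$. If case (b) has positive probability, then $\rho=\E\,r(S)<r^*$, so $\alpha=1$. Hence Lemma~\ref{lem_bound}(ii) applies for almost every $S$, and $\E\Pi_B=T(\rho)$. This proves the theorem.

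\begin{IEEEproof}[Proof of Corollary~\ref{cor_structure}]
(i) The only point mass among the laws in (a) and (b) is $\delta_0$. A transparent optimal policy would thus have $\E\,r(S)=0<\rho$.

(ii) A silent optimal policy has $r(S)=\rho$. If $b+\rho\ge a$, Theorem~\ref{thm_value} provides one. Otherwise $\rho<r^*$, and case (b) can be met exactly when some $I$ has $v(I)=\rho/(b+\rho)$. The set $I$ is a certificate, and the instances with $\rho=b$ and $a=3b$ are the \textsc{Partition} problem.

(iii) If $b+\rho\ge a$, then $r(S)\le r^*=\rho=\E\,r(S)$, so $r(S)=r^*$ almost surely. If $M=1$, then $v(I)<1$ in case (b) forces $I=\emptyset$ and $r(S)=0$. This proves the first claim.

In case (a),
\[
\theta=2\sum_mv_m\E[C_m/\ell_m\,|\,S].
\]
A digit law has a rational mean if $D$ or $D^c$ is finite. Under the hypothesis on $\theta$, both sets are therefore infinite for some $m$.

For such a $D$, the digits up to position $n$ place $V_D$ in one of $\prod_{j\in D,\,j\le n}N_j$ equally likely intervals. These have length $1/(N_1\cdots N_n)$ and disjoint interiors. Their total length is $1/\prod_{j\notin D,\,j\le n}N_j$, and each atom has mass at most $2/\prod_{j\in D,\,j\le n}N_j$. Both quantities tend to zero, so the law is singular continuous.
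\end{IEEEproof}

\section{The proof of Lemma~\ref{lem_split}}\label{app_split}

A finite family of laws is \emph{mixable} if it has a coupling with constant sum. That constant is the sum of the means. We use two published results.
\begin{itemize}
\item[(M1)] \cite[Theorem 3.2]{ww} Laws with nonincreasing densities and supports $[0,\lambda_i]$ are mixable if the sum $t$ of their means satisfies
\[
\max_i\lambda_i\le t\le\sum_i\lambda_i-\max_i\lambda_i.
\]
\item[(M2)] \cite[Proposition 4]{prl} The laws $Q(p_i,\lambda_i)$ are mixable if $\max_i\lambda_i\le\frac12\sum_ip_i\lambda_i$.
\end{itemize}

The next lemma shows that a few uniform laws can absorb any number of symmetric laws, however irregular these are.

\begin{lemma}\label{lem_absorb}
Consider laws $U(0,\lambda_i)$ with $\Lambda=\sum_i\lambda_i$ and $\bar\lambda=\max_i\lambda_i$. Add finitely many laws, each symmetric about its mean and supported in an interval of length at most $R$. If
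\[
R\le\Lambda-2\bar\lambda\quad\text{and}\quad R<\Lambda/2,
\]
then the whole family is mixable.
\end{lemma}
\begin{IEEEproof}
Center the added laws and couple them one at a time. Draw the absolute value of the next variable independently. Give it the sign opposite to that of the current sum, using a fair coin if that sum is zero. By induction, each partial sum is symmetric and lies in $[-R/2,R/2]$. Hence each sign is fair and independent of the absolute value, and each variable has the required law. Call the final sum $W$.

For $|w|\le R/2$, let $G_i^w$ have density $(1+4w/\Lambda)/\lambda_i$ on the left half of $[0,\lambda_i]$ and $(1-4w/\Lambda)/\lambda_i$ on the right half. Both numbers are positive because $R<\Lambda/2$. The mean of $G_i^w$ is $\lambda_i(1/2-w/\Lambda)$, so the means add up to
\[
\Lambda/2-w\in[\bar\lambda,\Lambda-\bar\lambda].
\]
For $w\ge0$, the laws $G_i^w$ are mixable by (M1). For $w<0$, the same holds after the reflections $x\mapsto\lambda_i-x$.

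Suppose first that $W$ takes finitely many values. Given $W=w$, draw $(U_i)$ from such a coupling. Then $W+\sum_iU_i=\Lambda/2$. The density of $G_i^w$ is affine in $w$ and $\E W=0$, so $U_i\sim U(0,\lambda_i)$.

In general, round $W$ toward zero on finer and finer grids, which preserves symmetry. The resulting joint laws live on a compact set. A weak subsequential limit has the required marginals and the same constant sum. Finally, draw the added variables from their conditional law given $W$.
\end{IEEEproof}

We now prove Lemma~\ref{lem_split}. By scaling, and by exchanging $\bY$ and $\bC$, assume $L=1$ and $\theta\le1/2$. Put $\kappa=1/10$. Adding battlefields one at a time, choose a set $K$ with $3\kappa\le v(K)<4\kappa$. Its complement $J$ has $v(J)>6\kappa>\theta$. Choose $h=2^{-n}$, with an integer $n\ge0$, such that
\[
\tfrac h2\,v(J)<\theta\le h\,v(J).
\]

First, we assign shares. Set $\theta_m=0$ on $K$. On $J$, start from $\theta_m=h/2$ and raise the shares continuously to $h$, one after another, until $\sum_m\theta_mv_m=\theta$. Then $\theta_m\in\{h/2,h\}$ for all $m\in J$ other than one index $m_0$, and $\theta_{m_0}\le h$.

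Second, we split the digits. Take binary digit sets $D_m$ with $\sum_{j\in D_m}2^{-j}=\theta_m$. When $\theta_m=2^{-i}$, take $D_m=\{i+1,i+2,\ldots\}$, so that $V_{D_m}\sim U(0,\theta_m)$. Give $C_m$ the law of $v_mV_{D_m}$ and $Y_m$ the law of $v_mV_{D_m^c}$. The means of the two families add up to $\theta/2$ and $(1-\theta)/2$, respectively.

Third, we check that both families are mixable. The laws of $Y_m$ for $m\in K$ are uniform, with $\Lambda\ge3\kappa$ and $\bar\lambda\le\kappa$. The others are symmetric, with width at most $\kappa$. So Lemma~\ref{lem_absorb} applies with $R=\kappa$.

The laws of $C_m$ for $m\in J\setminus\{m_0\}$ are uniform, with $\bar\lambda\le h\kappa$. Leaving out the longest of them gives
\[
\Lambda-\bar\lambda\ge\tfrac h2\big(v(J)-2\kappa\big)>2h\kappa .
\]
The law of $C_{m_0}$ is symmetric with width at most $h\kappa$, and $C_m=0$ on $K$. So Lemma~\ref{lem_absorb} applies with $R=h\kappa$.

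Draw $\bY$ and $\bC$ independently from the two couplings. Then $Y_m+C_m\sim U(0,v_m)$ for every $m$, which proves the lemma.

\section{The proof of Theorem~\ref{thm_hard}}\label{app_hard}

Assumption~\ref{ass_hard} gives $\max_m\ell_m\le a$. By (M2), we may take $\|\bX^*\|=a$ almost surely. Hard-budget strategies satisfy \eqref{budgets}, so Lemma~\ref{lem_bound}, \eqref{chain}, and \eqref{upper} remain valid.

Keep the announcement of Theorem~\ref{thm_value}. After $S=1$, use the vectors of Lemma~\ref{lem_split}, which satisfy $\|\bC\|=r^*$ and $\|\bY\|=b$. The announcement $S=0$ occurs only if $b+\rho<a$. Then $\max_m\ell_m=2a\bar v\le b$, so (M2) couples the laws $Q(1-\theta,\ell_m)$ with sum $b$. By Lemma~\ref{lem_bound}(ii), this is an outcome with $\E\Pi_B=T(\rho)$. This proves the first claim.

For the second claim, the assumptions give $\bar v\le\alpha/10$. The necessity proof in Appendix~\ref{app_all} then applies unchanged, with the following lemma in place of Lemma~\ref{lem_unique}.

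\begin{lemma}\label{lem_unique_hard}
Let $\bar v\le\alpha/10$. Suppose that $0\le Z_m\le\ell_m$ for all $m$, and that $\bX^*$ is a best response to $\bZ$ among hard-budget strategies. Then there is $u\in[0,1]$ such that $Z_m\sim Q(u,\ell_m)$ for all $m$.
\end{lemma}
\begin{IEEEproof}
Put $\kappa=\alpha/10$ and fix two battlefields $i\ne j$. We first construct a best response $\bX'$ in which $X_i'$ and $X_j'$ are independent and uniform.

Choose a set $K$ avoiding $i$ and $j$, with $4\kappa<v(K)\le5\kappa$. Let $G=K\cup\{i,j\}$, so that $v(G)\le7\kappa$. Set
\[
p_m=1\ \ (m\in G),\qquad p_m=\tfrac{\alpha-v(G)}{1-v(G)}\ \ (m\notin G).
\]
Then $\sum_mp_mv_m=\alpha$.

The sum of independent uniform variables on $[0,\ell_i]$ and $[0,\ell_j]$ is symmetric, with width at most $2\kappa L$. By Lemma~\ref{lem_absorb} with $R=2\kappa L$, its law is mixable with the laws $U(0,\ell_m)$, $m\in K$. The laws $Q(p_m,\ell_m)$, $m\notin G$, have total mean $(\alpha-v(G))L/2\ge\kappa L$, so they are mixable by (M2). Together these couplings give $\bX'$ with $X'_m\sim Q(p_m,\ell_m)$, with $\|\bX'\|=a$, and with $X_i',X_j'$ independent.

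For small $\varepsilon>0$, the numbers $q_m=(\alpha-\varepsilon p_m)/(1-\varepsilon)$ lie in $[0,1]$; if $\alpha=1$, they all equal $1$. They satisfy $\sum_mq_mv_m=\alpha$. By (M2), some hard-budget strategy $\bX''$ has marginals $Q(q_m,\ell_m)$. Playing $\bX'$ with probability $\varepsilon$ and $\bX''$ otherwise reproduces the marginals of $\bX^*$, and hence its payoff $P$. Therefore $\bX'$ is a best response, and almost all of its realizations earn $P$.

Let $h(t)$ be the supremum of $\sum_{m\ne i,j}g_m(x_m)$ over nonnegative allocations with sum at most $t$. This function is bounded and monotone. By the previous paragraph,
\[
g_i(x)+g_j(y)=P-h(a-x-y)
\]
for almost every $(x,y)\in(0,\ell_i)\times(0,\ell_j)$. Applying $\partial_x-\partial_y$ in the sense of distributions gives $g_i'(x)=g_j'(y)$ on this rectangle. So both derivatives equal one constant $\mu$. Since $i$ and $j$ are arbitrary and the $g_m$ are monotone, every $g_m$ is affine on $(0,\ell_m)$ with the same slope $\mu$. Thus $Z_m$ has density $\mu/v_m$ there, with total mass $u:=\mu L$.

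It remains to exclude an atom at $\ell_i$. For small $\delta>0$, with positive probability we have $X_i'\in(\ell_i-\delta,\ell_i)$ and $X_j'\in(\ell_j/2,\ell_j)$. Moving $\delta$ from battlefield $j$ to battlefield $i$ then gains at least $v_i\Pb(Z_i=\ell_i)$ and loses $\mu\delta$. This move cannot be profitable. Letting $\delta\to0$ gives $\Pb(Z_i=\ell_i)=0$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm_hard}.

\begin{IEEEproof}[Proof of Corollary~\ref{cor_team}]
By (M2), $\bX^*$ can be played with hard budget $a$, and the marginals $Q(2s/L,\ell_m)$ can be played with hard budget $s$. The two bounds in the proof of Lemma~\ref{lem_bound}(ii) show that the centralized value is $\phi(s/a)$, and that any team strategy with these marginals guarantees it.

If $s\ge a$, Lemma~\ref{lem_split} produces these marginals for every division. If $s<a$ and $I$ is as stated, let Player C play them on $I$ and Player B play them off $I$. The total means are $\rho$ and $b$, and $\ell_m=2av_m$, so both strategies are feasible by (M2).

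Conversely, let $s<a$, so that $\alpha=1$, and suppose that the distributed value is $\phi(s/a)$. Take team strategies whose guarantees tend to this value. By compactness, a subsequence converges weakly to an independent feasible pair $(\bY,\bC)$. The sets $\{z<x_m\}$ are open, so the portmanteau theorem gives
\[
\sum_mv_m\Pb(Z_m<x_m)\le1-\phi(s/a)
\]
for every feasible $\mathbf x$. Thus the limit guarantees $T(\rho)$ in the game with $\gamma=0$.

In that game, Lemma~\ref{lem_bound}(i) holds with equality, and $\bX^*$ is a best response. Hence both budgets are exhausted, and Lemma~\ref{lem_unique_hard} gives $Z_m\sim Q(s/a,\ell_m)$. By Lemma~\ref{lem_factor}(ii), each battlefield is supplied by one teammate only. Let $I$ be the set supplied by Player C. Comparing means gives $\rho=s\,v(I)$. Since the support of $Z_m$ reaches $2av_m$, the hard budgets force $2av_m\le\rho$ on $I$ and $2av_m\le b$ off $I$.
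\end{IEEEproof}

\end{document}
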